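\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\e{\mathbf{e}}
\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\om{\mathbf{\Omega}}

\title{Density recovery from a univariate Christoffel function\\ via a shifted quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christoffel functions describe the support and the density of a measure in terms of its moments. Grivet, Henrion, Lasserre and Trav\'e-Massuy\`es recently proposed to recover a multivariate density at a point from the univariate Christoffel function of the squared distance to that point. Their proof relies on the M\'at\'e--Nevai--Totik theorem. We give a short, self-contained proof which uses only the Dirichlet kernel and a randomly shifted equispaced quadrature rule. It yields convergence at every small radius, rather than almost every one. It also replaces Szeg\H{o}'s condition by the weaker requirement that the univariate density be positive almost everywhere, which is automatic when the support is connected and its interior has finitely many components. Some such requirement is necessary: we show that the original statement, for an arbitrary connected support, is false in every dimension $d\geq2$.
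\end{abstract}

\noindent\textbf{Key words.} Christoffel function, density approximation, pushforward measure, quadrature.

\noindent\textbf{AMS subject classifications.} 42C05, 41A55, 62G07.

\section{Introduction}

Inferring the support and the density of a probability measure $\mu$ on $\R^d$ from its moments is a basic task in data analysis, and the Christoffel function (CF) is a natural tool for it \cite{LPP}. Two obstacles limit its use. The moment matrix is large when $d$ is large, and the limit of the normalized CF involves the equilibrium measure of the support, which is seldom explicit. Lasserre \cite{Lasserre} and Bentancur et al.~\cite{BHV} have dealt with the second obstacle by replacing point evaluation with a local average.

Grivet et al.~\cite{GHLT} address both obstacles by passing to one variable. Given a query point $\x$, they consider the law $\nu_\x$ of $\Vert\y-\x\Vert^2$ when $\y$ has law $\mu$. The CF of $\nu_\x$ at $0$ is their anomaly score. Their main theorem \cite[Theorem 3.4]{GHLT} asserts that if the support $\om$ of $\mu$ is connected, then the same CF at small $z>0$ recovers the density of $\mu$ at $\x$.

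The difficulty in that theorem is carried by a result of M\'at\'e, Nevai and Totik \cite{MNT} on measures in the Szeg\H{o} class. Its proof is involved; see the discussion in \cite[Section 17]{SimonCD}. Bessonov \cite{Bessonov} has found a shorter one, based on Schur functions, an entropy identity and Khrushchev's formula. At points of continuity of the density there is a more direct route, which goes back to \cite{MNT} and is presented by Lubinsky in \cite[Theorem 2.1]{Lubinsky}. It has three stages. The Erd\H{o}s--Tur\'an criterion \cite{ET} shows that the measure is regular in the sense of Stahl and Totik \cite{ST}. Regularity gives a subexponential bound for the uniform norm of a polynomial in terms of its $L^2$ norm. Finally, this bound allows a local comparison with a model measure.

\subsection*{Contribution}

\paragraph{A self-contained proof.}
We prove the density theorem without Szeg\H{o} theory, regularity, potential theory or Remez-type inequalities. The comparison with the model measure is made at the nodes of an exact quadrature rule. After a random shift, few nodes fall where the density is small, and an explicit polynomial bounded by $1$ cancels them. There is then no need to know how large a polynomial can be at such places, which is the question that regularity answers.

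The univariate limit formula is known, and so are several ingredients of our proof. The upper bound is the Fej\'er kernel argument of M\'at\'e and Nevai \cite{MN}. The damping factor $(1-s)^m$ used below is Nevai's trial polynomial \cite{Nevai}, \cite[Section 16]{SimonCD}. Averaging a quadrature rule over shifts is a standard device. We are not aware of an earlier use of the cancellation of nodes for this purpose. We treat points of continuity, which is all that the density theorem requires, and we do not reprove the result of \cite{MNT} at general Lebesgue points.

\paragraph{A necessary correction of the hypothesis.}
In \cite{GHLT}, Szeg\H{o}'s condition is deduced from a lower bound on the density of $\nu_\x$ which is justified only for spheres contained in $\om$. This gap cannot be filled, because the conclusion fails for some connected supports (Proposition \ref{prop:counter}). We assume instead that the density of $\nu_\x$ is positive almost everywhere up to the largest squared distance. This covers every case in which Szeg\H{o}'s condition does hold. It also covers every connected support whose interior has finitely many components, whether Szeg\H{o}'s condition holds or not.

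\subsection*{Structure}
Section \ref{sec:background} collects three elementary facts on the arcsine measure. Section \ref{sec:proof} contains the proof, followed by two examples concerning the hypothesis. Section \ref{sec:conclusion} concludes.

\section{Background: The Christoffel function and the arcsine measure}
\label{sec:background}

Let $\R_n[t]$ be the space of real polynomials of degree at most $n$. The CF of a finite, compactly supported measure $\nu$ on $\R$ is
\[
\Lambda_n^\nu(z):=\inf\Big\{\int p^2\,d\nu:\ p\in\R_n[t],\ p(z)=1\Big\}.
\]

Fix $b>0$ and put $\tau(\theta):=b(1-\cos\theta)/2$. When $\theta$ is uniform on $[0,2\pi]$, the law of $\tau(\theta)$ is the arcsine measure
\[
d\omega(t)=\frac{dt}{\pi\sqrt{t(b-t)}}\quad\text{on }[0,b].
\]
The Chebyshev polynomials of $[0,b]$ are defined by $T_k(\tau(\theta))=\cos k\theta$. For a fixed $z\in(0,b)$, let
\[
K_n(t):=1+2\sum_{k=1}^nT_k(z)T_k(t),\qquad \kappa_n:=K_n(z)\geq1.
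\]

\begin{lem}\label{lem:arcsine}
Let $P\in\R_n[t]$.

(i) One has $\int K_n^2\,d\omega=\kappa_n$ and $P(z)^2\leq\kappa_n\int P^2\,d\omega$.

(ii) One has $\kappa_n=n+O(1)$. Outside any neighborhood of $z$ in $[0,b]$, the $K_n$ are uniformly bounded.

(iii) With $N=2n+1$, and for every $\theta\in\R$,
\[
\int P^2\,d\omega=\frac1N\sum_{j=1}^NP\big(\tau(\theta+2\pi j/N)\big)^2.
\]
\end{lem}

\begin{proof}
The family $1,\sqrt2T_1,\sqrt2T_2,\dots$ is orthonormal for $\omega$, so $P(z)=\int PK_n\,d\omega$. Taking $P=K_n$ and using Cauchy--Schwarz gives (i). For (ii), write $z=\tau(\alpha)$ with $0<\alpha<\pi$ and use
\[
K_n(\tau(\theta))=\frac{D_n(\theta-\alpha)+D_n(\theta+\alpha)}2,\qquad
D_n(u):=\sum_{|k|\leq n}e^{iku}=\frac{\sin((n+\frac12)u)}{\sin(u/2)}.
\]
For (iii), $(P\circ\tau)^2$ is a trigonometric polynomial of degree less than $N$, and $\sum_{j=1}^Ne^{2\pi ijk/N}=0$ for $0<|k|<N$.
\end{proof}

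\section{A shifted quadrature approach}
\label{sec:proof}

\subsection{The univariate limit}

\begin{lem}\label{lem:limit}
Let $d\nu=w\,d\omega$, where $w\geq0$ is $\omega$-integrable and continuous at $z\in(0,b)$.

(i) The polynomials $p_n:=K_n/\kappa_n$ satisfy $p_n(z)=1$ and $n\int p_n^2\,d\nu\to w(z)$.

(ii) If $w>0$ almost everywhere on $[0,b]$, then $n\Lambda_n^\nu(z)\to w(z)$.
\end{lem}

\begin{proof}
(i) By Lemma \ref{lem:arcsine}, $K_n^2/\kappa_n$ is a probability density with respect to $\omega$, and it tends to $0$ uniformly outside any neighborhood of $z$. Hence $\kappa_n\int p_n^2\,d\nu=\int (K_n^2/\kappa_n)\,w\,d\omega\to w(z)$, while $\kappa_n/n\to1$.

(ii) By (i), only the lower bound remains, and we may assume $w(z)>0$. Fix $0<c<w(z)$ and put $s(t):=(t-z)^2/b^2$, so that $0\leq s\leq1$ on $[0,b]$. Choose an integer $L\geq1$ such that $w\geq c$ wherever $s\leq1/L$. The sets
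\[
E_m:=\{t\in[0,b]:\ w(t)<c\,(1-s(t))^{2m}\}
\]
lie in $\{s>1/L\}$ and decrease to a subset of $\{w=0\}$. Therefore $\omega(E_m)\to0$. For $a\in E_m$, the polynomial
\[
A_a:=\Big(1-\frac{s}{s(a)}\Big)(1-s)^L
\]
has degree $2L+2$, equals $1$ at $z$ and vanishes at $a$. Moreover $|A_a|\leq1$ on $[0,b]$, since
\[
1\geq A_a\geq-Ls(1-s)^L\geq-Ls\,e^{-Ls}\geq-1 .
\]

Fix $\varepsilon>0$ and let $m:=\lceil\varepsilon n\rceil$, $n':=n+(2L+4)m$ and $N:=2n'+1$. Draw $\theta$ uniformly from $[0,2\pi]$. Each node $t_j:=\tau(\theta+2\pi j/N)$, $1\leq j\leq N$, has law $\omega$. Let $G$ be the event that $t_j\in E_m$ for at most $m$ indices $j$. Since $N/m$ is bounded, Markov's inequality gives
\[
\mathbb P(G)\geq1-\frac{N\,\omega(E_m)}{m}\longrightarrow1\qquad(n\to\infty).
\]
On $G$, the polynomial
\[
R:=(1-s)^m\prod_{j:\,t_j\in E_m}A_{t_j}
\]
has degree at most $n'-n$, and $R(z)=1$. It satisfies $cR(t_j)^2\leq w(t_j)$ at \emph{every} node. Indeed, it vanishes at the nodes in $E_m$, and $cR^2\leq c(1-s)^{2m}\leq w$ at the others. So for $p\in\R_n[t]$ with $p(z)=1$, Lemma \ref{lem:arcsine}(i) and (iii) give, on $G$,
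\begin{equation}\label{eq:key}
\frac{c}{\kappa_{n'}}\ \leq\ c\int(pR)^2\,d\omega
\ =\ \frac1N\sum_{j=1}^Np(t_j)^2\,cR(t_j)^2
\ \leq\ \frac1N\sum_{j=1}^Np(t_j)^2\,w(t_j).
\end{equation}
The last expression is nonnegative for all $\theta$, and its expectation is $\int p^2\,d\nu$. Thus $\Lambda_n^\nu(z)\geq c\,\mathbb P(G)/\kappa_{n'}$, and
\[
\liminf_{n\to\infty}n\Lambda_n^\nu(z)\geq\frac{c}{1+(2L+4)\varepsilon}.
\]
Let $\varepsilon\to0$, and then $c\to w(z)$.
\end{proof}

\begin{rem}
The classical argument \cite{MNT,Lubinsky} amounts to taking $R=(1-s)^m$ and replacing \eqref{eq:key} by
\[
\frac{c}{\kappa_{n+2m}}\leq\int p^2\,d\nu+c\,(1-1/L)^{2m}\max_{[0,b]}p^2 .
\]
It gives the same limit whenever $\max_{[0,b]}p^2\leq e^{o(n)}\int p^2\,d\nu$ on $\R_n[t]$, that is, for every regular $\nu$ with support $[0,b]$. Deducing this estimate from the positivity of $w$ is the work of the first two stages described in the introduction. The factors $A_a$ replace both of them.
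\end{rem}

\subsection{Recovery of the density of $\mu$}

The setting is that of \cite{GHLT}. The compact set $\om\subset\R^d$ is the closure of its interior, and $d\mu=f\,d\y$ is a probability measure on $\om$. We extend $f$ by $0$ outside $\om$. For $\x\in\mathrm{int}(\om)$, let $\nu_\x$ be the pushforward of $\mu$ by $g_\x(\y):=\Vert\y-\x\Vert^2$, and put
\[
\rho_\x:=\mathrm{dist}(\x,\partial\om)^2,\qquad b_\x:=\max_{\om}g_\x\ \geq\ \rho_\x.
\]
Let $\sigma$ be the uniform probability measure on the unit sphere. Integration in polar coordinates shows that $\nu_\x$ has the density
\begin{equation}\label{eq:polar}
q_\x(t)=\frac{\pi^{d/2}\,t^{d/2-1}}{\Gamma(d/2)}\int f(\x+\sqrt t\,\mathbf u)\,d\sigma(\mathbf u),\qquad t>0.
\end{equation}
The next result contains the three conclusions of \cite[Theorem 3.4]{GHLT}, with an explicit error term in place of the sign $\approx$ used there.

\begin{thm}\label{thm:main}
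Assume that $f$ is continuous and strictly positive on $\om$, and fix $\x\in\mathrm{int}(\om)$. For $0<z\leq\rho_\x$,
\begin{equation}\label{eq:main1}
q_\x(z)=\big(f(\x)+\eta(z)\big)\frac{\pi^{d/2}\,z^{d/2-1}}{\Gamma(d/2)},
\qquad|\eta(z)|\leq\max_{\Vert\y-\x\Vert=\sqrt z}|f(\y)-f(\x)|,
\end{equation}
so that $\eta(z)\to0$ as $z\to0$. Suppose moreover that
\begin{equation}\label{eq:pos}
q_\x>0\quad\text{almost everywhere on }(0,b_\x),
\end{equation}
which is always the case if $\om$ is connected and $\mathrm{int}(\om)$ has finitely many components. Then for every $0<z<\rho_\x$,
\begin{align}
\lim_{n\to\infty}n\,\Lambda_n^{\nu_\x}(z)&=q_\x(z)\,\pi\sqrt{z(b_\x-z)}\label{eq:main2}\\
&=\big(f(\x)+\eta(z)\big)\frac{\pi^{d/2+1}\,z^{(d-1)/2}\sqrt{b_\x-z}}{\Gamma(d/2)}.\label{eq:main3}
\end{align}
\end{thm}

\begin{proof}
For $t\leq\rho_\x$ the sphere in \eqref{eq:polar} lies in $\om$. This gives \eqref{eq:main1} and the continuity of $q_\x$ on $(0,\rho_\x)$. Under \eqref{eq:pos}, Lemma \ref{lem:limit}(ii) with $b=b_\x$ and $w(t)=q_\x(t)\,\pi\sqrt{t(b_\x-t)}$ gives \eqref{eq:main2}, and \eqref{eq:main3} follows from \eqref{eq:main1}.

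Finally, let $\om$ be connected and let $\mathrm{int}(\om)$ have finitely many components. Then $g_\x(\mathrm{int}(\om))$ is a finite union of intervals, dense in $g_\x(\om)=[0,b_\x]$, so it omits only finitely many points. For any other $t\in(0,b_\x)$, the sphere in \eqref{eq:polar} meets $\mathrm{int}(\om)$ in a nonempty relatively open set, and $q_\x(t)>0$.
\end{proof}

The theorem thus applies to convex bodies, to closures of bounded domains, and to all connected semialgebraic $\om$. In dimension one it applies to every connected $\om$. In each of these cases,
\[
f(\x)=\frac{\Gamma(d/2)}{\pi^{d/2+1}\sqrt{b_\x}}\ \lim_{z\downarrow0}\ \lim_{n\to\infty}\frac{n\,\Lambda_n^{\nu_\x}(z)}{z^{(d-1)/2}}.
\]
The proof is now complete. The two examples below serve only to compare hypotheses.

\subsection{Example: a cusp}

The argument of \cite{GHLT} requires Szeg\H{o}'s condition
\[
\int_0^{b_\x}\frac{\log q_\x(t)}{\sqrt{t(b_\x-t)}}\,dt>-\infty,
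\]
which implies \eqref{eq:pos}. The converse fails. In the plane, let $\om$ be the closure of the union of the unit disc and
\[
\{(r\cos\phi,r\sin\phi):\ 1\leq r<2,\ |\phi|\leq e^{-1/(4-r^2)}\},
\]
with $f$ constant and $\x=0$. By \eqref{eq:polar}, $q_0(t)=f(0)\,e^{-1/(4-t)}$ on $(1,4)$, so the integral above equals $-\infty$. Theorem \ref{thm:main} still applies, because $\mathrm{int}(\om)$ is connected.

\subsection{Example: small balls along a segment}

It is well known that a measure whose support is an interval need not be regular; see \cite{ST} and \cite[Section 7]{SimonWeak}. The following construction realizes this phenomenon with a pushforward $\nu_\x$, under all the hypotheses of \cite[Theorem 3.4]{GHLT}.

\begin{prop}\label{prop:counter}
For every $d\geq2$ there is a compact connected set $\om\subset\R^d$, equal to the closure of its interior and containing the unit ball, such that for the uniform probability measure on $\om$ and $\x=0$,
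\[
\limsup_{n\to\infty}n\,\Lambda_n^{\nu_0}(z)\leq\frac34\,q_0(z)\,\pi\sqrt{z(b_0-z)}\qquad\text{for all }0<z\leq\tfrac12.
\]
\end{prop}

\begin{proof}
Let $\e$ be a unit vector, let $(c_j)_{j\geq1}$ be a dense sequence in $(1,4)$, and put
\[
r_j:=\min\{c_j-1,\ 4-c_j,\ 2^{-33\cdot2^j}\}.
\]
Let $\B_0$ be the closed unit ball, and $\B_j$ the closed ball with center $c_j\e$ and radius $r_j$. Define $\om$ as the closure of $\bigcup_{j\geq0}\B_j$. It consists of these balls and of the segment $[\e,4\e]$, which has measure zero. It has the stated topological properties, and $b_0=16$.

Fix $0<z\leq1/2$. The restriction of $\nu_0$ to $[0,1]$ is the pushforward of $\mu|_{\B_0}$. Lemma \ref{lem:limit}(i) with $b=1$ gives $p_n\in\R_n[t]$ with $p_n(z)=1$ and
\begin{equation}\label{eq:inner}
n\int_0^1p_n^2\,d\nu_0\longrightarrow q_0(z)\,\pi\sqrt{z(1-z)}.
\end{equation}
On $[0,16]$, the recurrence $T_{k+1}=2(1-2t)T_k-T_{k-1}$ gives $|T_k|\leq64^k$, whence $|p_n|\leq3\cdot2^{6n}$. Put $m_j:=\lfloor n2^{-j}\rfloor$ and
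\[
h_j(t):=1-\frac{(t-z)^2}{(c_j^2-z)^2}=\frac{(c_j^2-t)(c_j^2+t-2z)}{(c_j^2-z)^2},
\qquad P_n:=p_n\prod_{j\geq1}h_j^{m_j}.
\]
Then $P_n(z)=1$, and $\deg P_n\leq3n$ because $\sum_jm_j\leq n$.

On $[0,1]$ we have $|t-z|\leq1-z\leq c_j^2-z$, so $0\leq h_j\leq1$ and $|P_n|\leq|p_n|$. On $[0,16]$ we have $|h_j|\leq2^{10}$, since $c_j^2-z\geq1/2$. If $t=\Vert\y\Vert^2$ with $\y\in\B_j$ and $j\geq1$, then $|c_j^2-t|\leq8r_j$, so $|h_j(t)|\leq2^{10}r_j$ and $|P_n(t)|\leq3\cdot2^{16n}r_j^{m_j}$. As $\mu(\B_j)\leq r_j^2$ and $2^j(m_j+1)>n$, it follows that
\[
\int_{\B_j}P_n(\Vert\y\Vert^2)^2\,d\mu(\y)\leq9\cdot2^{32n}\,r_j^{2m_j+2}
\leq9\cdot2^{32n}\,r_j^{m_j+1}\,r_j\leq9\cdot2^{-n}r_j .
\]
Summing over $j$ gives $\Lambda_{3n}^{\nu_0}(z)\leq\int_0^1p_n^2\,d\nu_0+9\cdot2^{-n}$. The CF is nonincreasing in the degree, so \eqref{eq:inner} yields
\[
\limsup_{n\to\infty}n\,\Lambda_n^{\nu_0}(z)\leq3\,q_0(z)\,\pi\sqrt{z(1-z)}\leq\frac34\,q_0(z)\,\pi\sqrt{z(16-z)}.\qedhere
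\]
\end{proof}

The factor $3/4$ does not depend on $z$. Hence connectedness alone implies neither \eqref{eq:main2} nor its approximate form for small $z$.

\section{Conclusion}
\label{sec:conclusion}

Density recovery from the univariate CF follows from two comparisons with the arcsine measure. The Chebyshev kernel gives the upper bound, and the quadrature inequality \eqref{eq:key} gives the lower bound. The only global information used is the positivity condition \eqref{eq:pos}. It is weaker than Szeg\H{o}'s condition, and it cannot be replaced by connectedness of the support.

\end{document}
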